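\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ccV}{\mathscr V}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bS}{\mathbf S}
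\newcommand{\bF}{\mathbf F}
\DeclareMathOperator{\supp}{supp}

\title{Mean Field Games on Networks\\ with Route Choice at the Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon second order mean field games on a network in which the agents control both their drift and the probabilities of entering each edge from a vertex. The Kirchhoff conditions for the value function become nonlinear. The proportions in which the density is shared at a vertex become unknowns, which may vanish and are a priori only measurable in time. For convex Lipschitz Hamiltonians and convex constraints and costs at the vertices, we prove that the system of differential equations has a solution, which is unique if the coupling is strictly increasing. For smooth Hamiltonians and smooth local couplings with slope between two positive constants, the equilibrium probabilities are locally H\"older continuous with exponent $1/2$ in the open time interval during which the vertex is visited. No larger exponent is valid in general.
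\end{abstract}

\section{Introduction and main results}

This work starts from the article \cite{ADLT} of Achdou, Dao, Ley and Tchou on finite horizon mean field games (MFGs, see \cite{LL}) on networks. In their model, an agent reaching a vertex $\nu_i$ is sent into an adjacent edge $\Gamma_\alpha$ with a prescribed probability $p_{i\alpha}>0$. These numbers are the weights in the Kirchhoff condition for the value function, and they determine the jumps of the density at $\nu_i$. The agents thus control their motion inside the edges, but have no decision to take at a crossing. We ask what happens when they choose the $p_{i\alpha}$ themselves. Is there an equilibrium, and how does the population move from one route to another?

The weights are also prescribed in the stationary theory, developed by Camilli and Marchi \cite{CM}, then in \cite{ADLT0} for general Kirchhoff conditions and by Berry and Camilli \cite{BC} for sticky vertices. Agents do choose their edges in first order MFGs: see \cite{AMMT} for Lagrangian equilibria, and \cite{ABGR} for the link between stationary MFGs and Wardrop equilibria. For diffusions, the closest results are due to Ohavi. He solves parabolic equations with nonlinear Kirchhoff conditions in \cite{O1}, and in \cite{O2} he characterizes the value function of a single agent who controls the weights, these being bounded away from zero. Linear problems with weights depending regularly on time are treated in \cite{ADK,MO}. To our knowledge, the second order game has not been studied.

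The main difficulty is that the weights are no longer data. If the choice is free of charge, the problem of an agent at a vertex is linear in the weights, so that they may vanish or jump in time. The method of \cite{ADLT} does not cover this situation, because its function spaces and its estimates are built on fixed positive weights. We obtain estimates which do not depend on the weights, and deduce existence and uniqueness under the same assumptions on the Hamiltonian and the coupling as in \cite{ADLT}.

Our main result concerns regularity. Under local congestion, the equilibrium weights cannot jump: they are H\"older continuous with exponent $1/2$, for every convex constraint. In particular, the population cannot pass from one pure route to another without using mixed strategies in between. For free choice, the optimal exponent is $3/4$ when a single edge is on the point of being opened or abandoned. Every exponent between $1/2$ and $3/4$ can occur when one edge is opened at the very time at which another one is abandoned. The explanation is that the forward and backward equations combine, at a vertex, into a variational inequality for the operator $(-\partial_t^2)^{1/4}$.

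Several ideas are borrowed. The estimates rest on an analytic version of the fact that the radial part of Walsh's Brownian motion does not depend on the weights \cite{BPY}; for two edges, Weinryb \cite{W} used this fact to treat weights depending on time. The first step towards regularity compares a solution with its translates in time, as in \cite{PS,GM}. For two edges, the absence of jumps is related to the separation of phases proved by Allen, Lindgren and Petrosyan \cite{ALP} for the two-phase fractional obstacle problem.

The rest of this section contains the setting and the statements. Section~\ref{s:prelim} deals with measurable Kirchhoff conditions. The Fokker-Planck and Hamilton-Jacobi equations are studied separately in Sections~\ref{s:FP} and~\ref{s:HJ}. The main theorem is proved in Section~\ref{s:MFG}, and free choice is analyzed in Section~\ref{s:free}. Standard tools are collected in Appendix~\ref{s:app}.

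\subsection{Networks and function spaces}

As in \cite{ADLT}, $\Gamma$ is a connected network made of finitely many segments $\Gamma_\alpha$, $\alpha\in\cA$, which meet only at vertices $\nu_i$, $i\in I$. The edges adjacent to $\nu_i$ are indexed by $\cA_i$, and $d_i=\sharp\cA_i$. Each edge is oriented, and $\partial$ is the derivative with respect to arc length. We set $n_{i\alpha}=1$ if $\Gamma_\alpha$ ends at $\nu_i$, and $n_{i\alpha}=-1$ if it starts there. The outward derivatives are
\[
\partial_\alpha v(\nu_i)=n_{i\alpha}\,\partial v|_{\Gamma_\alpha}(\nu_i),\qquad D_iv=(\partial_\alpha v(\nu_i))_{\alpha\in\cA_i}.
\]
In $\R^{\cA_i}$, let $\Sigma_i$ be the set of probability vectors and $\one=(1,\dots,1)$. We write $\bar\xi=\one\cdot\xi/d_i$ for the mean of a vector, and $\Pi\xi=\xi-\bar\xi\one$ for its projection on $\one^\perp$.

Let $\cM$ be the set of probability densities on $\Gamma$, and $V$ the space of continuous functions on $\Gamma$ which are $H^1$ in each edge. We set $Q=\Gamma\times(0,T)$. On a rectangle, $u\in W^{2,1}_r$ means that $u,\partial u,\partial^2u,\partial_tu\in L^r$. The space $\cX$ consists of the functions on $Q$ which are continuous at the vertices and belong to $W^{2,1}_2(\Gamma_\alpha\times(0,T))$ for every $\alpha$. Those which vanish at $t=T$ form $\cX_0$. Finally, $\delta_\tau u(t)=u(t+\tau)-u(t)$.

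\subsection{Formal derivation of the MFG system}

The derivation is formal, as in \cite{ADLT}; our theorems concern the resulting system of differential equations. An agent diffuses in $\Gamma_\alpha$ with coefficient $\mu_\alpha>0$ and chooses a bounded drift $a$, at a running cost $L(x,a)+\ccV[t,m(t)](x)$. At $\nu_i$, the agent chooses a vector $p_i$ in a nonempty closed convex set $P_i\subset\Sigma_i$, and pays $c_i(p_i)\,d\ell^i_t$, where $\ell^i$ is the local time at $\nu_i$ and $c_i$ is convex and continuous. The terminal cost is $v_T$. Up to a martingale, It\^o's formula (see \cite{FS,O2}) reads
\begin{equation}\label{ito}
d\phi(X_t,t)=(\partial_t\phi+\mu\partial^2\phi+a\partial\phi)\,dt-\sum_{i\in I}p_i\cdot D_i\phi\,d\ell^i_t .
\end{equation}
Dynamic programming therefore involves the functions
\[
H(x,q)=\sup_a\{-aq-L(x,a)\},\qquad K_i(\xi)=\max_{p\in P_i}\{p\cdot\xi-c_i(p)\}.
\]
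The optimal drift is $-H_q(x,\partial v)$, and the optimal weights form the subdifferential $\partial_\xi K_i(D_iv)$. Set $\lambda_i(t)\,dt=\mathbb E\,d\ell^i_t$. Taking expectations in \eqref{ito} and integrating by parts leads to
\begin{equation}\label{MFG}
\begin{cases}
-\partial_tv-\mu_\alpha\partial^2v+H(x,\partial v)=\ccV[t,m(t)]&\text{in }\Gamma_\alpha\times(0,T),\\
\partial_tm-\mu_\alpha\partial^2m-\partial(mH_q(x,\partial v))=0&\text{in }\Gamma_\alpha\times(0,T),\\
v\text{ is continuous at }\nu_i,\qquad K_i(D_iv)=0,&i\in I,\\
\sum_{\alpha\in\cA_i}n_{i\alpha}\big(\mu_\alpha\partial m+mH_q(x,\partial v)\big)|_{\Gamma_\alpha}(\nu_i,t)=0,&i\in I,\\
\mu_\alpha m|_{\Gamma_\alpha}(\nu_i,t)=\lambda_i(t)p_{i\alpha}(t),\qquad p_i(t)\in\partial_\xi K_i(D_iv(t)),&i\in I,\ \alpha\in\cA_i,\\
v(\cdot,T)=v_T,\qquad m(\cdot,0)=m_0.
\end{cases}
\end{equation}
If $K_i(\xi)=p_i\cdot\xi$ for fixed positive weights, this is the system of \cite{ADLT}. We speak of \emph{free choice} at $\nu_i$ if $P_i=\Sigma_i$ and $c_i=0$. Then $K_i(\xi)=\max_\alpha\xi_\alpha$, and the third and fifth lines give
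\begin{equation}\label{wardrop}
\max_{\alpha\in\cA_i}\partial_\alpha v(\nu_i,t)=0,\qquad m|_{\Gamma_\alpha}(\nu_i,t)\,\partial_\alpha v(\nu_i,t)=0\quad(\alpha\in\cA_i).
\end{equation}
This is a form of Wardrop's principle: only the best edges are used.

\subsection{Assumptions and main results}

\subsubsection{Running assumptions (H)}
\begin{itemize}
\item[] (Hamiltonian) On each $\Gamma_\alpha\times\R$, $H$ is $C^1$, convex in $q$, and $|H_q|\le C_0$.
\item[] (Vertices) Each $K_i:\R^{\cA_i}\to\R$ is convex, nondecreasing in every variable, and satisfies $K_i(\xi+s\one)=K_i(\xi)+s$ for $s\in\R$. Hence $\partial_\xi K_i\subset\Sigma_i$ and $K_i$ is $1$-Lipschitz.
\item[] (Coupling) $\ccV:[0,T]\times L^2(\Gamma)\to L^2(\Gamma)$ is continuous, and $\|\ccV[t,m]\|_{L^2}\le C(1+\|m\|_{L^2})$.
\item[] (Data) $m_0\in L^2(\Gamma)\cap\cM$ and $v_T\in V$.
\end{itemize}
The coupling is \emph{strictly increasing} if $\int_\Gamma(m_1-m_2)(\ccV[t,m_1]-\ccV[t,m_2])>0$ for all $t$ and all distinct $m_1,m_2\in L^2(\Gamma)\cap\cM$.

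\subsubsection{Local congestion (C)}
For regularity, we also assume that $\ccV[t,m](x)=F(x,t,m(x))$, that $H$ and $F$ are $C^\infty$ on each $\Gamma_\alpha\times\R$ and each $\Gamma_\alpha\times[0,T]\times\R$ respectively, and that
\[
0<c_0\le\partial_mF\le C_0,\qquad|\partial_tF|\le C_0(1+|m|).
\]
Both $H$ and $F$ may jump at the vertices. Nothing more is required of $K_i$, $m_0$ or $v_T$.

\subsubsection{Definition of solutions and main results}

\begin{defn}
A solution of \eqref{MFG} consists of $v\in\cX$, of $m\in L^2(Q)$ with $m(t)\in\cM$ for a.e.\ $t$, of nonnegative $\lambda_i\in L^2(0,T)$ and of measurable $p_i:(0,T)\to\Sigma_i$, with the following properties. The first equation in \eqref{MFG} holds a.e., and $v(T)=v_T$. For a.e.\ $t$, $K_i(D_iv)=0$ and $p_i\in\partial_\xi K_i(D_iv)$. With $b=H_q(x,\partial v)$,
\begin{equation}\label{FP}
\int_Qm(-\partial_t\phi-\mu\partial^2\phi+b\,\partial\phi)+\sum_{i\in I}\int_0^T\lambda_i\,p_i\cdot D_i\phi=\int_\Gamma m_0\,\phi(\cdot,0)\qquad\text{for all }\phi\in\cX_0.
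\end{equation}
We write $h_i=\lambda_ip_i$, and identify two solutions having the same $v$, $m$ and $(h_i)_{i\in I}$.
\end{defn}

\begin{thm}\label{t:main}
Assume (H).
\begin{itemize}
\item[(i)] (Existence) System \eqref{MFG} has a solution.
\item[(ii)] (Uniqueness) It has only one solution if $\ccV$ is strictly increasing.
\item[(iii)] (Regularity) Assume also (C). Then $m\in W^{2,1}_2(\Gamma_\alpha\times(\varepsilon,T-\varepsilon))$ for all $\alpha$ and $\varepsilon>0$, and the $h_i$ are continuous in $(0,T)$. For each $i$, there is $t_i\in[0,T]$ such that
\[
J_i:=\{t\in(0,T):\lambda_i(t)>0\}=(t_i,T),
\]
and $t_i=0$ unless $m_0$ vanishes on all the edges adjacent to $\nu_i$. In $J_i$, the function $D_iv$ is locally Lipschitz continuous, and $\lambda_i,\,p_i\in C^{1/2}_{\rm loc}(J_i)$.
\end{itemize}
\end{thm}

Under free choice at $\nu_i$, we call an adjacent edge \emph{marginal} at time $t$ if it is optimal but unused, that is, if $\partial_\alpha v(\nu_i,t)=p_{i\alpha}(t)=0$. We write $t_\pm=\max(\pm t,0)$.

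\begin{thm}\label{t:free}
\begin{itemize}
\item[(i)] Assume (H), (C) and free choice at $\nu_i$. If at most one edge is marginal at $t_0\in J_i$, then $p_i$ is $C^{3/4}$ near $t_0$.
\end{itemize}
In the next statements, $\Gamma$ is a star with free choice at its center, $H=0$, $\mu_\alpha=1$, and the time interval is $[-\frac12,\frac12]$. The data $m_0,v_T$ are smooth on each edge, and $\lambda,p$ refer to the center.
\begin{itemize}
\item[(ii)] For every $\gamma\in(\frac12,\frac34)$, there is a game with three edges satisfying (H) and (C) whose unique solution has
\[
\lambda=1,\qquad p(t)=\big(t_+^\gamma,\ t_-^\gamma,\ 1-|t|^\gamma\big).
\]
There is also such a game with two edges for which $\lambda=1$ and $p(t)=(t_+^{3/4},1-t_+^{3/4})$. Hence the exponents in Theorem~\ref{t:main}(iii) and in (i) cannot be increased.
\item[(iii)] There is a game with two edges, in which $\ccV$ is independent of $m$ and smooth in $(x,t)$ on each edge, such that every solution has $\lambda=1$, $p=(1,0)$ for $t<0$ and $p=(0,1)$ for $t>0$.
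\end{itemize}
\end{thm}

\begin{rem}
From now on we take $\mu_\alpha=1$, which is no restriction. Indeed, the conditions involving $K_i$ say that $D_iv$ lies on the boundary of the convex set $C_i=\{K_i\le0\}$, and that $h_i$ belongs to the normal cone there. Divide the lengths in $\Gamma_\alpha$ by $\sqrt{\mu_\alpha}$ and multiply $m$ by $\sqrt{\mu_\alpha}$. The components of $D_iv$ are multiplied by $\sqrt{\mu_\alpha}$ and those of $h_i$ are divided by it, so normality is preserved. The image $\widetilde C_i$ of $C_i$ corresponds to $\widetilde K_i(\xi)=\min\{s:\xi-s\one\in\widetilde C_i\}$, which satisfies (H). Free choice, the other assumptions and the conclusions are invariant.
\end{rem}

\section{Preliminary: parabolic equations with measurable Kirchhoff conditions}\label{s:prelim}

Fix $x_0>0$ smaller than the length of every edge, and a smooth function $\chi$ supported in $[0,x_0)$ and equal to $1$ near $0$. When working near $\nu_i$, we orient the adjacent edges away from $\nu_i$ and call $x\in[0,x_0]$ the distance to $\nu_i$. A function $v$ then becomes a vector $\bv=(v_\alpha)_{\alpha\in\cA_i}$ of functions of $(x,t)$, and $D_iv=-\partial\bv(0,\cdot)$.

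Let $\cZ=L^2(Q)\times L^2(0,T)^I$. For $(f,\sigma)\in\cZ$ and $v_T\in V$, Lions' theorem \cite{LM} gives a unique $v\in L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(\Gamma))$ such that
\begin{equation}\label{heat}
-\langle\partial_tv,w\rangle+\int_\Gamma\partial v\,\partial w=\int_\Gamma fw+\sum_{i\in I}d_i\sigma_iw(\nu_i)\quad(w\in V),\qquad v(T)=v_T .
\end{equation}
The function $v$ determines $(f,\sigma,v_T)$. Let $\cY$ be the Hilbert space of all these functions, with the norm of $(f,\sigma,v_T)$ in $\cZ\times V$, and let $\cY_0$ be the subspace where $v_T=0$. Note that $\cX\subset\cY$, with $f=-\partial_tv-\partial^2v$ and $\sigma_i=\overline{D_iv}$.

If $v\in\cY$, its continuity at $\nu_i$ implies that $U=\chi\Pi\bv$ vanishes at $x=0$ and $x=x_0$. Moreover $U(T)\in H^1_0$ and
\begin{equation}\label{dir}
-\partial_tU-\partial^2U=G:=\Pi(\chi\bff-2\chi'\partial\bv-\chi''\bv)\in L^2 .
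\end{equation}
Hence $U\in W^{2,1}_2$. We may therefore extend $D_i$ to $\cY$ by setting $D_iv=\sigma_i\one-\partial U(0,\cdot)$. For $\kappa\ge1$, let $\|u\|_\kappa=\|e^{\kappa t}u\|_{L^2}$.

\begin{lem}\label{l:heat}
\begin{itemize}
\item[(a)] The map $v\mapsto\Pi D_iv$ is bounded from $\cY$ to $H^{1/4}(0,T)$. If $\sigma_i\in H^{1/4}(0,T)$, then $\chi\bv\in W^{2,1}_2$ at $\nu_i$. If this holds for all $i$, then $v\in\cX$. In particular, $\cX_0$ is dense in $\cY_0$.
\item[(b)] Taking $v_T=0$, the operator $\cT(f,\sigma)=(\partial v,(\Pi D_iv)_{i\in I})$ is compact from $\cZ$ to $L^2$, and $\|\cT(f,\sigma)\|_\kappa\le C\kappa^{-1/4}\|(f,\sigma)\|_\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
The first assertion in (a) follows from \eqref{dir} and the trace theorem (A1). The mean $\chi\bar\bv$ solves a heat equation with a source in $L^2$ and Neumann datum $\sigma_i$. The other assertions follow from (A2) and interior regularity.

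For (b), let $E^2=\kappa\|v\|_\kappa^2+\|\partial v\|_\kappa^2$. Testing \eqref{heat} with $e^{2\kappa t}v$ gives
\begin{equation}\label{energy}
E^2\le\|f\|_\kappa\|v\|_\kappa+\sum_id_i\|\sigma_i\|_\kappa\|v(\nu_i,\cdot)\|_\kappa ,
\end{equation}
while
\begin{equation}\label{trace}
\|v(\nu_i,\cdot)\|_\kappa^2\le C\|v\|_\kappa(\|v\|_\kappa+\|\partial v\|_\kappa)\le C\kappa^{-1/2}E^2 .
\end{equation}
Thus $E\le C\kappa^{-1/4}\|(f,\sigma)\|_\kappa$. Testing \eqref{dir} with $-e^{2\kappa t}\partial^2U$ gives $\kappa\|\partial U\|_\kappa^2+\|\partial^2U\|_\kappa^2\le\|G\|_\kappa^2$. Therefore
\[
\|\Pi D_iv\|_\kappa^2\le2\|\partial U\|_\kappa\|\partial^2U\|_\kappa\le2\kappa^{-1/2}\|G\|_\kappa^2\le C\kappa^{-1/2}\|(f,\sigma)\|^2_\kappa .
\]
Finally, let $(f,\sigma)$ tend weakly to $0$ along a sequence. Then $\Pi D_iv\to0$ in $L^2$ by (a), and $v\to0$ in $L^2(Q)$ by the Aubin-Lions lemma. By \eqref{trace} and \eqref{energy}, $\partial v\to0$ in $L^2(Q)$.
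\end{proof}

\begin{thm}\label{t:meas}
Let $\cH(x,t,q)$ and $\cK_i(t,\xi)$ be measurable, $C_0$-Lipschitz in $q$ and $1$-Lipschitz in $\xi$ respectively. Assume that $\cH(\cdot,0)$ and $\cK_i(\cdot,0)$ are in $L^2$, and that $\cK_i(t,\xi+s\one)=\cK_i(t,\xi)+s$. For $v_T\in V$, the problem
\[
-\partial_tv-\partial^2v+\cH(x,t,\partial v)=0,\qquad\cK_i(t,D_iv)=0\quad(i\in I),\qquad v(T)=v_T
\]
has a unique solution $v\in\cY$. For a constant depending only on $\Gamma$, $T$ and $C_0$,
\[
\|v\|_\cY\le C\Big(\|v_T\|_V+\|\cH(\cdot,0)\|_{L^2}+\sum_i\|\cK_i(\cdot,0)\|_{L^2}\Big).
\]
\end{thm}

\begin{proof}
The problem amounts to \eqref{heat} with $f=-\cH(x,t,\partial v)$ and $\sigma_i=-\cK_i(t,\Pi D_iv)$. By Lemma~\ref{l:heat}(b), the map sending $(f,\sigma)$ to these two right-hand sides is a $\frac12$-contraction of $\cZ$ for $\|\cdot\|_\kappa$, if $\kappa$ is large enough in terms of $\Gamma$ and $C_0$. The norm of its fixed point is at most twice that of the image of $0$.
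\end{proof}

Let $\cU$ be the set of pairs $(b,p)$ of measurable functions $b:Q\to[-C_0,C_0]$ and $p=(p_i)_{i\in I}$, $p_i:(0,T)\to\Sigma_i$. It is convex, and it is compact and metrizable for the weak topology of $L^2$. By Theorem~\ref{t:meas},
\begin{equation}\label{iso}
\cG_{b,p}:\cY_0\to\cZ,\qquad\cG_{b,p}\phi=\big(-\partial_t\phi-\partial^2\phi+b\,\partial\phi,\ (p_i\cdot D_i\phi)_{i\in I}\big)
\end{equation}
is an isomorphism, and its inverse is bounded uniformly with respect to $(b,p)\in\cU$.

\section{The Fokker-Planck equation}\label{s:FP}

\begin{thm}\label{t:FP}
Let $m_0\in L^2(\Gamma)\cap\cM$. For every $(b,p)\in\cU$, there is a unique $(m,\lambda)\in\cZ$ satisfying \eqref{FP}, and $\|(m,\lambda)\|_\cZ\le C\|m_0\|_{L^2}$ with $C$ independent of $(b,p)$. The map $(b,p)\mapsto(m,\lambda)$ is continuous from the weak topology of $\cU$ to the strong topology of $\cZ$. Moreover, $\lambda_i\ge0$ and $m(t)\in\cM$ for a.e.\ $t$.
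\end{thm}

\begin{proof}
By density, \eqref{FP} means that $\langle(m,\lambda),\cG_{b,p}\phi\rangle_\cZ=\int_\Gamma m_0\phi(\cdot,0)$ for all $\phi\in\cY_0$. Existence, uniqueness and the estimate follow from \eqref{iso}.

Since $p_i\cdot D_i\phi=\overline{D_i\phi}+p_i\cdot\Pi D_i\phi$, the same identity says that
\[
(m,\lambda)+\cT^*\big(bm,(\lambda_ip_i)_{i\in I}\big)
\]
is an element of $\cZ$ which depends only on $m_0$. As $\cT^*$ is compact, all the solutions lie in a compact subset of $\cZ$. If $(b^n,p^n)\rightharpoonup(b,p)$, every strong cluster point of $(m^n,\lambda^n)$ satisfies \eqref{FP} for $(b,p)$. Continuity follows from uniqueness.

By continuity, it is enough to prove nonnegativity when the $p_{i\alpha}$ are smooth and positive on $[0,T]$. Let $(f,\vartheta)\in\cZ$ be smooth and nonnegative, and let $\phi=\cG_{b,p}^{-1}(f,\vartheta)$. Then $\overline{D_i\phi}=\vartheta_i-p_i\cdot\Pi D_i\phi\in H^{1/4}$, so $\phi\in\cX_0$. Following \cite{ADLT}, let $\varphi(\cdot,t)>0$ be affine on each edge, with $\varphi|_{\Gamma_\alpha}(\nu_i,t)=p_{i\alpha}(t)$. Multiply the equation for $\phi$ by $\varphi\phi_-$ and integrate by parts. The vertex terms add up to $\sum_i\vartheta_i\phi_-(\nu_i,t)$, and they enter with the same sign as $\int_\Gamma f\varphi\phi_-\ge0$. We obtain
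\[
-\frac12\frac d{dt}\int_\Gamma\varphi\phi_-^2+\int_\Gamma\varphi|\partial\phi_-|^2\le C\int_\Gamma\big(\phi_-^2+\phi_-|\partial\phi_-|\big).
\]
Since $\phi(T)=0$, Gronwall's lemma yields $\phi\ge0$. Hence $\langle(m,\lambda),(f,\vartheta)\rangle_\cZ\ge0$, which proves that $m\ge0$ and $\lambda_i\ge0$. Test functions depending only on $t$ show that $\int_\Gamma m(t)=1$.
\end{proof}

\section{The Hamilton-Jacobi equation}\label{s:HJ}

Under (H), we consider
\begin{equation}\label{HJ}
-\partial_tv-\partial^2v+H(x,\partial v)=f,\qquad K_i(D_iv)=0\quad(i\in I),\qquad v(T)=v_T .
\end{equation}

\subsection{Existence, uniqueness and stability}

\begin{thm}\label{t:HJ}
For $f\in L^2(Q)$, problem \eqref{HJ} has a unique solution $v\in\cX$. The map $f\mapsto v$ is Lipschitz continuous from $L^2(Q)$ to $\cY$.
\end{thm}

\begin{proof}
Theorem~\ref{t:meas} gives a unique solution in $\cY$. Composition with a Lipschitz function preserves $H^{1/4}(0,T)$, so $\sigma_i=-K_i(\Pi D_iv)\in H^{1/4}$ and $v\in\cX$. If $v'$ corresponds to $f'$, we estimate $v'-v$ by Theorem~\ref{t:meas}, with $\cH=H(x,\partial v+q)-H(x,\partial v)+f-f'$ and $\cK_i=K_i(D_iv+\xi)$.
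\end{proof}

\subsection{Regularity in time}

\begin{prop}\label{p:HJ}
Assume moreover that $\partial_tf\in L^2_{\rm loc}(0,T;L^2(\Gamma))$. Fix $i$ and let $\xi=D_iv$.
\begin{itemize}
\item[(a)] For every $\zeta\in C_c^\infty(0,T)$, $\zeta\partial_tv\in\cY_0$. Furthermore $\xi\in H^1_{\rm loc}(0,T)$, and $v\in L^\infty_{\rm loc}(0,T;H^2(\Gamma_\alpha))$ for all $\alpha$.
\item[(b)] Suppose that, in an open interval $J\subset(0,T)$, there is $p\in H^{3/4}_{\rm loc}(J)$ with $p\in\partial_\xi K_i(\xi)$ a.e. Then, near $\nu_i$, $\partial_t\bv$ belongs to $W^{2,1}_2$ locally in $[0,x_0)\times J$.
\end{itemize}
\end{prop}

\begin{proof}
(a) For $j\in I$, choose a measurable $p_j\in\partial_\xi K_j(D_jv)$, for instance the element of least norm. Since $K_j(D_jv)=0$, convexity gives
\[
p_j(t)\cdot\delta_\tau D_jv(t)\le0\le p_j(t+\tau)\cdot\delta_\tau D_jv(t).
\]
Some measurable convex combination $\tilde p_j(t)$ of $p_j(t)$ and $p_j(t+\tau)$ is thus orthogonal to $\delta_\tau D_jv(t)$. Also, $\delta_\tau H(x,\partial v)=\tilde b\,\partial\delta_\tau v$ with $|\tilde b|\le C_0$. For small $\tau>0$,
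\[
\cG_{\tilde b,\tilde p}(\zeta\delta_\tau v)=(\zeta\delta_\tau f-\zeta'\delta_\tau v,\ 0).
\]
By \eqref{iso}, $\|\zeta\delta_\tau v\|_\cY\le C\tau$. Taking weak limits, we get $\zeta\partial_tv\in\cY_0$ and $\zeta\xi'=D_i(\zeta\partial_tv)\in L^2$. Finally, $\partial^2v=H(x,\partial v)-f-\partial_tv$ is locally bounded in time with values in $L^2(\Gamma)$.

(b) For a.e.\ $t\in J$, the function $s\mapsto p(t)\cdot\xi(s)$ is differentiable and maximal at $s=t$. Hence $p\cdot\xi'=0$, that is, $\overline{\xi'}=-p\cdot\Pi\xi'$. By (a) and Lemma~\ref{l:heat}(a), $\Pi\xi'\in H^{1/4}_{\rm loc}$. Multiplication by a function of $H^{3/4}$ preserves $H^{1/4}$, so $\zeta\overline{\xi'}\in H^{1/4}$ for $\zeta\in C_c^\infty(J)$. We conclude by applying Lemma~\ref{l:heat}(a) to $\zeta\partial_tv$.
\end{proof}

\section{Existence, uniqueness and regularity for the MFG system (Proof of Theorem~\ref{t:main})}\label{s:MFG}

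\subsection{Existence and uniqueness}

\begin{proof}[Proof of existence in Theorem~\ref{t:main}]
Given $(b,p)\in\cU$, let $(m,\lambda)$ be given by Theorem~\ref{t:FP}, and let $v$ solve \eqref{HJ} with $f=\ccV[t,m(t)]$. By (H), the map $m\mapsto f$ is continuous in $L^2(Q)$. Therefore $(b,p)\mapsto v$ is continuous from $\cU$ to $\cY$. We associate with $(b,p)$ the nonempty convex set
\[
\big\{(\tilde b,\tilde p)\in\cU:\ \tilde b=H_q(x,\partial v),\quad\tilde p_i\in\partial_\xi K_i(D_iv)\text{ a.e., for all }i\big\}.
\]
This correspondence has a closed graph. Indeed, if $v^n\to v$ in $\cY$, then $H_q(x,\partial v^n)\to H_q(x,\partial v)$ and $D_iv^n\to D_iv$ strongly in $L^2$. If also $\tilde p_i^n\rightharpoonup\tilde p_i$, we can pass to the limit in
\[
\int_E\big[K_i(\xi)-K_i(D_iv^n)-\tilde p^n_i\cdot(\xi-D_iv^n)\big]dt\ge0
\]
for every $\xi\in\R^{\cA_i}$ and every measurable $E\subset(0,T)$. The Kakutani-Fan-Glicksberg theorem provides a fixed point, which yields a solution.
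\end{proof}

\begin{proof}[Proof of uniqueness in Theorem~\ref{t:main}]
We use the argument of Lasry and Lions \cite{LL}. Let $\delta$ denote the difference between quantities attached to two solutions, and let $f=\ccV[t,m(t)]$. Since $H$ is convex and the densities are nonnegative,
\begin{equation}\label{mon1}
\delta(bm)\,\partial\delta v-\delta m\,\delta\big(H(x,\partial v)\big)\ge0 .
\end{equation}
Since $h_i\cdot(\xi-D_iv)\le0$ whenever $K_i(\xi)=0$, we also have
\begin{equation}\label{mon2}
\delta h_i\cdot\delta D_iv\ge0 .
\end{equation}
Subtract the two versions of \eqref{FP} with $\phi=\delta v\in\cX_0$. The result is that $\int_Q\delta m\,\delta f$ and the integrals of \eqref{mon1} and \eqref{mon2} add up to zero. Hence $\delta m=0$, and $\delta v=0$ by Theorem~\ref{t:HJ}. Now \eqref{FP} gives $\sum_i\int_0^T\delta h_i\cdot D_i\phi=0$ for all $\phi\in\cX_0$. Taking $\phi=x\chi(x)\zeta(t)$ on one edge and $\phi=0$ elsewhere, we get $\delta h_i=0$.
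\end{proof}

\subsection{Continuity of the weights}

In the rest of this section, we assume (C).

\begin{lem}\label{l:cont}
On each edge, $m$ belongs to $W^{2,1}_2$ locally in time, and the fourth and fifth lines of \eqref{MFG} hold in the sense of traces. In particular, $h_i\in H^{3/4}_{\rm loc}(0,T)$. The sets $J_i$ are as described in Theorem~\ref{t:main}.
\end{lem}

\begin{proof}
Inequalities \eqref{mon1} and \eqref{mon2} also hold with $\delta=\delta_\tau$. Let $\zeta\in C_c^\infty(0,T)$. Use $\phi=\zeta^2\delta_\tau v$ in \eqref{FP} and in its translate by $\tau$, and subtract. With $f=F(x,t,m)$, we get
\[
\int_Q\zeta^2\,\delta_\tau m\,\delta_\tau f\le2\int_Q\zeta\zeta'\,\delta_\tau m\,\delta_\tau v\le C\tau\|\zeta\delta_\tau m\|_{L^2}.
\]
By (C), $\delta_\tau m\,\delta_\tau f\ge c_0|\delta_\tau m|^2-C_0\tau(1+m)|\delta_\tau m|$. Thus $\|\zeta\delta_\tau m\|_{L^2}\le C\tau$, so $\partial_tm$ and $\partial_tf$ are in $L^2$ locally in time. By Proposition~\ref{p:HJ}(a), $b\in L^\infty_{\rm loc}(0,T;H^1(\Gamma_\alpha))$.

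For a.e.\ $t$, we have $\partial(\partial m+bm)=\partial_tm$ in each edge, in the sense of distributions. This gives successively $m(t)\in H^1$, $b(t)m(t)\in H^1$ and
\[
\|m(t)\|_{H^2(\Gamma_\alpha)}\le C\big(\|m(t)\|_{L^2}+\|\partial_tm(t)\|_{L^2}\big),
\]
locally uniformly in $t$. This is the announced regularity. Integration by parts in \eqref{FP} yields the vertex conditions, and (A1) gives $h_i\in H^{3/4}_{\rm loc}$.

Near $\nu_i$, set $M=\sum_\alpha m_\alpha$ and $\Theta=\sum_\alpha b_\alpha m_\alpha$. Then $|\Theta|\le C_0M$, and
\begin{equation}\label{sum}
\partial_tM=\partial(\partial M+\Theta),\qquad(\partial M+\Theta)(0,t)=0,\qquad M(0,t)=\lambda_i(t).
\end{equation}
The even extension of $M$ is therefore a nonnegative weak solution of a Fokker-Planck equation with bounded drift in $(-x_0,x_0)\times(0,T)$. By the parabolic Harnack inequality \cite{AS}, such a solution vanishes for all $t<t_0$ if it vanishes at a point at time $t_0$. Hence $J_i$ has the form $(t_i,T)$. If $t_i>0$, the same property shows that $m=0$ on the adjacent edges for $t<t_i$. By \eqref{FP}, $m_0=0$ on these edges.
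\end{proof}

We now fix a vertex, drop the index $i$, and write $\xi=D_iv$. In $J$, we have $p=h/(\one\cdot h)\in H^{3/4}_{\rm loc}$, so Proposition~\ref{p:HJ}(b) applies. In summary,
\begin{equation}\label{known}
\bmm,\ \bv,\ \partial_t\bv\in W^{2,1}_2\ \text{ locally in }[0,x_0)\times J,\qquad h\in H^{3/4}_{\rm loc}(J),\qquad\xi\in H^{5/4}_{\rm loc}(J).
\end{equation}
In particular, $\bmm$, $\partial\bv$, $\partial_t\bv$ and $\partial^2\bv$ are locally bounded, and $p$ is locally $C^{1/4}$.

\subsection{A nonlocal equation at the vertex}

Let $\widehat u(\omega)$ denote the Fourier transform in time, and let $z=z(\omega)$ be the square root of $\mathrm i\omega$ with positive real part. Let $\cL$ be the Fourier multiplier with symbol $z+\bar z=\sqrt{2|\omega|}$. If $u\in H^{3/4}(\R)$ has compact support, then $\cL u\in L^1\cap L^2$, and for a.e.\ $t$,
\begin{equation}\label{L}
\cL u(t)=\frac1{2\sqrt\pi}\int_\R\frac{u(t)-u(t+s)}{|s|^{3/2}}\,ds,\qquad u(t)=\frac1{2\sqrt\pi}\int_\R\frac{\cL u(s)}{|t-s|^{1/2}}\,ds .
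\end{equation}
Both integrals converge absolutely for a.e.\ $t$; for the first one, this follows from $\|\delta_su\|_{L^2}\le C\min(1,|s|^{3/4})$.

Let $\zeta\in C_c^\infty(J)$ and $\bF(t,h)=(F|_{\Gamma_\alpha}(\nu_i,t,h_\alpha))_{\alpha\in\cA_i}$. We define $y\in H^{5/4}(\R)$ and $\rho\in L^2(\R)$ by
\begin{equation}\label{key}
y=-\zeta\,\Pi\xi,\qquad\cL y=\zeta\,\Pi\bF(t,h)+\rho .
\end{equation}
The point is that $\rho$ and $\lambda$ are more regular than $h$. The spaces $B^s_r$ used below measure regularity in time, and are defined in Appendix~\ref{s:app}.

\begin{lem}\label{l:rho}
We have $\zeta\lambda\in B^{5/4}_2$. If $\partial\bmm\in L^r_{\rm loc}([0,x_0)\times J)$ for some $r\in[6,\infty)$, then $\rho\in B_2^{3/4+s}$ with $s=\frac{r-4}{2r-4}$.
\end{lem}

\begin{proof}
\emph{Step 1: two representation formulas.} Let $\eta=\chi(x)\zeta(t)$. On $\R_+\times\R$, define
\[
\bff=\big(\eta\,F|_{\Gamma_\alpha}(x,t,m_\alpha)\big)_\alpha,\qquad\bg=(-\partial_t-\partial^2)(\eta\bv)-\bff,\qquad\bS=(\partial_t-\partial^2)\bff .
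\]
By \eqref{known} and (A1), $\bff\in W^{2,1}_2$. Every $\phi\in H^2(\R_+)$ satisfies
\begin{equation}\label{ode}
\phi'(0)+z\phi(0)=\int_0^\infty e^{-zx}(z^2\phi-\phi'')\,dx,
\end{equation}
as well as the same identity with $\bar z$. We apply the latter to $\widehat{\eta\bv}$. Since $\Pi\bv(0,\cdot)=0$, this gives
\[
\widehat y=\Pi\int_0^\infty e^{-\bar zx}(\widehat\bff+\widehat\bg)\,dx .
\]
Next we apply both identities to $\widehat\bff$, for which $z^2\widehat\bff-\partial^2\widehat\bff=\widehat\bS$, and subtract:
\[
(z+\bar z)\int_0^\infty e^{-\bar zx}\,\widehat\bff\,dx=\widehat\bff(0,\omega)+\int_0^\infty\frac{e^{-\bar zx}-e^{-zx}}{z-\bar z}\,\widehat\bS\,dx .
\]
Since $\bff(0,t)=\zeta\bF(t,h)$, it follows that
\begin{equation}\label{rho}
\widehat\rho=\Pi\int_0^\infty\Big[(z+\bar z)e^{-\bar zx}\,\widehat\bg+\frac{e^{-\bar zx}-e^{-zx}}{z-\bar z}\,\widehat\bS\Big]dx .
\end{equation}
Similarly, \eqref{sum} gives $(\partial_t-\partial^2)(\eta M)=\partial N_1+N_0$, where
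\[
N_1=\eta\Theta-2M\partial\eta,\qquad N_0=(\partial_t\eta+\partial^2\eta)M-\Theta\partial\eta,
\]
and $\partial(\eta M)+N_1=0$ at $x=0$. By \eqref{ode},
\begin{equation}\label{lam}
\widehat{\zeta\lambda}=\int_0^\infty e^{-zx}\big(\widehat{N_1}+z^{-1}\widehat{N_0}\big)\,dx .
\end{equation}

\emph{Step 2: regularity of the sources.} By \eqref{known}, the time derivatives of $N_0$ and $N_1$ are in $L^2$, so $N_0,N_1\in B^1_2$.

Each component of $\bg$ equals $-\eta H(x,\partial v)-(\partial_t\eta+\partial^2\eta)v-2\partial\eta\,\partial v$. Its time derivative is affine in $(\partial_tv,\partial\partial_tv)$, with coefficients which are smooth functions of $(x,t,v,\partial v)$. These coefficients are $C^{1/2}$ in time, uniformly in $x$, because $\partial\partial_tv\in L^2_tL^\infty_x$ locally. By (A1) applied to $\partial_tv$, we get $\partial_t\bg\in B^{1/2}_2$, hence $\bg\in B^{3/2}_2$.

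Using $(\partial_t-\partial^2)m=\partial(bm)$ and $\partial^2v=H-F-\partial_tv$, we can write each component of $\bS$ as
\[
a_0+a_1\partial m+a_2(\partial m)^2,
\]
where the $a_k$ are smooth functions of $(x,t,m,\partial v,\partial_tv)$ which vanish for $(x,t)\notin\supp\eta$. By \eqref{known} and (A1), $\|\delta_\tau a_k\|_{L^2}\le C\tau$ and $\|\delta_\tau a_k\|_{L^\infty}\le C\tau^{1/4}$, whence $\|\delta_\tau a_k\|_{L^6}\le C\tau^{1/2}$. Near $\supp\eta$, we have $\|\delta_\tau\partial m\|_{L^2}\le C\tau^{1/2}$, and interpolation with the bound in $L^r$ gives $\|\delta_\tau\partial m\|_{L^{2r/(r-2)}}\le C\tau^s$. By H\"older's inequality, with norms taken near $\supp\eta$,
\[
\|\delta_\tau\bS\|_{L^2}\le C\tau^{1/2}\big(1+\|\partial\bmm\|^2_{L^6}\big)+C\tau^s\big(1+\|\partial\bmm\|_{L^r}\big).
\]
Thus $\bS\in B^s_2$.

The operators acting on $\bg$, $\bS$, $N_1$, $N_0$ in \eqref{rho} and \eqref{lam} have orders $\frac12$, $-\frac12$, $0$, $-\frac12$ in the sense of Lemma~\ref{l:dyadic}. That lemma, used in $L^2$, gives the result.
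\end{proof}

\subsection{The H\"older estimate}

The next proposition is a maximum principle for the increments of $\xi$. It uses only the monotonicity \eqref{mon2} and the Lipschitz continuity of $K$, which is why the shape of the constraint plays no role.

\begin{prop}\label{p:max}
Let $r>2$ and $\frac12<\gamma\le1$. Assume that for every $\zeta\in C_c^\infty(J)$,
\[
\|\delta_\tau\rho\|_{L^r}+\|\delta_\tau(\zeta\lambda)\|_{L^r}\le C_\zeta\,\tau^\gamma\qquad(0<\tau<1).
\]
Then $\xi\in C^{0,\gamma}_{\rm loc}(J)$ and $h\in C^{\gamma-1/2}_{\rm loc}(J)$.
\end{prop}

\begin{proof}
Let $J_0\subset J$ be a compact interval. Choose a nonnegative $\psi\in C_c^\infty(J)$ equal to $1$ on $J_0$, and $\zeta$ equal to $1$ near $J_1=\supp\psi$. Let $\tau>0$ be small, and write
\[
\delta=\delta_\tau,\qquad e=\tau+|\delta\rho|+|\delta(\zeta\lambda)| .
\]
The constants below do not depend on $\tau$.

\emph{Step 1: an inequality for $\delta y$.} On $J_1$, we have $\delta(\bF(t,h))=D\,\delta h+O(\tau)$, where
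\[
D(t)=\int_0^1\partial_h\bF\big(t,h(t)+s\,\delta h(t)\big)\,ds
\]
is a diagonal matrix with entries in $[c_0,C_0]$. Let $B(t)$ be the restriction of $\Pi D(t)$ to $\one^\perp$. It is symmetric, and $c_0\le B\le C_0$. Since $\delta h=\Pi\delta h+d^{-1}\delta\lambda\,\one$, equation \eqref{key} gives
\begin{equation}\label{dh}
\Pi\delta h=B^{-1}\cL\delta y+O(e)\qquad\text{on }J_1 .
\end{equation}
As $\bar\xi=-K(\Pi\xi)$, we have $|\delta\bar\xi|\le|\delta y|$ on $J_1$. By \eqref{mon2},
\[
0\le\delta h\cdot\delta\xi=-\Pi\delta h\cdot\delta y+\delta\lambda\,\delta\bar\xi .
\]
Consequently,
\begin{equation}\label{vi}
B^{-1}\delta y\cdot\cL\delta y\le Ce\,|\delta y|\qquad\text{on }J_1 .
\end{equation}

\emph{Step 2: a scalar subsolution.} Set $A=\psi B^{-1/2}$, extended by $0$, and $w=A\,\delta y$. The matrix $A$ is a smooth function of $(t,h(t),h(t+\tau))$. Hence it is bounded in $H^{3/4}(\R)$, and $w,|w|\in H^{3/4}(\R)$. By \eqref{L},
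\[
\cL w=A\,\cL\delta y+R,\qquad R(t)=-\frac1{2\sqrt\pi}\int_\R\frac{\delta_sA(t)\,\delta y(t+s)}{|s|^{3/2}}\,ds .
\]
Interpolating between $\|\delta_sA\|_{L^2}\le C|s|^{3/4}$ and $\|\delta_sA\|_{L^\infty}\le C|s|^{1/4}$, we find $\|\delta_sA\|_{L^3}\le C\min(1,|s|^{7/12})$. Since $\frac7{12}>\frac12$, the inequalities of Minkowski and H\"older give
\begin{equation}\label{R}
\|R\|_{L^{12/7}}\le C\|\delta y\|_{L^4},\qquad\|R\|_{L^{24/11}}\le C\|\delta y\|_{L^8}.
\end{equation}
The first formula in \eqref{L} also implies Kato's inequality (see \cite{CC} for such pointwise inequalities): almost everywhere, $|w|\,\cL|w|\le w\cdot\cL w$, and $\cL|w|\le0$ where $w=0$. By \eqref{vi}, $w\cdot A\cL\delta y\le Ce|w|$. Therefore $\cL|w|\le C(e+|R|)$ a.e.\ in $J_1$, and $\cL|w|\le0$ a.e.\ outside $J_1$. The second formula in \eqref{L} yields
\begin{equation}\label{riesz}
|w(t)|\le C\int_{J_1}\frac{e(s)+|R(s)|}{|t-s|^{1/2}}\,ds .
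\end{equation}

\emph{Step 3: conclusion.} On bounded intervals, convolution with $|t|^{-1/2}$ maps $L^{r_1}$ to $L^{r_2}$ whenever $\frac1{r_1}-\frac1{r_2}<\frac12$. Since $y'\in H^{1/4}\subset L^4$, we have $\|\delta y\|_{L^4}\le C\tau$. Then \eqref{riesz} and the first bound in \eqref{R} give $\|\delta\Pi\xi\|_{L^8(J_0)}\le C\tau^\gamma$.

As $J_0$ is arbitrary, $\|\delta y\|_{L^8(\R)}\le C_\zeta\tau^\gamma$ for every $\zeta$. Now \eqref{riesz} and the second bound in \eqref{R} give $\|\delta\Pi\xi\|_{L^\infty(J_0)}\le C\tau^\gamma$, because $r>2$ and $\frac{24}{11}>2$. Hence $\Pi\xi$, and then $\xi$, belong to $C^{0,\gamma}_{\rm loc}(J)$.

It follows that $y\in C^{0,\gamma}(\R)$, so $\cL y\in C^{\gamma-1/2}$ by (A4). By the assumption and (A3), $\rho$ and $\zeta\lambda$ belong to $C^{\gamma-1/r}$. Thus \eqref{dh} gives $|\delta h|\le C\tau^{\gamma-1/2}$ on $J_1$.
\end{proof}

Let $\mathcal P$ be the Poisson operator of the heat equation on the half-line:
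\[
\mathcal Pu(x,t)=\int_0^\infty\frac{x\,e^{-x^2/4s}}{2\sqrt\pi\,s^{3/2}}\,u(t-s)\,ds,\qquad\widehat{\mathcal Pu}=e^{-zx}\,\widehat u .
\]
Its kernel has integral $1$, and the derivative of the kernel in $x$ is bounded by $Cs^{-3/2}e^{-x^2/8s}$. So, if $u\in C^\theta(\R)$ with $0<\theta<\frac12$, then $\mathcal Pu$ is $C^\theta$ in time and $|\partial\mathcal Pu|\le Cx^{2\theta-1}$.

\begin{proof}[Proof of regularity in Theorem~\ref{t:main}]
In view of Lemma~\ref{l:cont}, only the last assertion remains. By (A1), Lemma~\ref{l:rho} applies with $r=6$. Thus $\rho$ and $\zeta\lambda$ belong to $B^1_2$, which is contained in $B_r^{1/2+1/r}$ for every $r>2$. Letting $r$ approach $2$ in Proposition~\ref{p:max}, we get $h\in C^\theta_{\rm loc}(J)$ for every $\theta<\frac12$.

Now $(\partial_t-\partial^2)(\eta\bmm)\in L^6$, and $\eta\bmm$ has the trace $\zeta h$ at $x=0$. By (A2), $\eta\bmm-\mathcal P(\zeta h)\in W^{2,1}_6(\R_+\times(0,T))$. This function is $C^{3/4}$ in time and has a bounded space derivative. Hence, locally in $[0,x_0)\times J$,
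\begin{equation}\label{mholder}
\bmm\in C^{2\theta,\theta}\quad\text{for all }\theta<\tfrac12,\qquad\partial\bmm\in L^r\quad\text{for all }r<\infty .
\end{equation}
Lemma~\ref{l:rho} with $r=8$ then gives $\rho,\zeta\lambda\in B^{13/12}_2$. This space is contained in $W^{1,r}(\R)$ for some $r>2$, so Proposition~\ref{p:max} applies with $\gamma=1$. Thus $\xi$ is locally Lipschitz in $J$, and $h$, $\lambda=\one\cdot h$ and $p=h/\lambda$ belong to $C^{1/2}_{\rm loc}(J)$.
\end{proof}

\section{Free choice of the route (Proof of Theorem~\ref{t:free})}\label{s:free}

\subsection{One marginal edge}

In this subsection only, we use the optimal regularity for the fractional obstacle problem with H\"older data, due to Caffarelli, De Silva and Savin \cite{CDS}. We need the following case. \emph{Let $w$ be Lipschitz with compact support in $\R$, and let $\min(w,\cL w-g)=0$ in an open interval, where $g\in C^\gamma$ for some $\gamma>\frac34$. Then $w$ is locally $C^{1,1/4}$ in that interval.}

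\begin{proof}[Proof of Theorem~\ref{t:free}(i)]
We first check that $\rho,\zeta\lambda\in C^\gamma$ for every $\gamma<1$. Let $\theta<\frac12$. By \eqref{mholder}, each $v_\alpha$ solves a heat equation whose source is locally $C^{2\theta,\theta}$, and its Neumann datum $\xi_\alpha$ is locally Lipschitz. By the Schauder estimates in (A2), $\partial\bv$ is locally $C^{\theta+1/2}$ in time. Hence $\bg\in B^{\theta+1/2}_\infty$. By \eqref{mholder}, we also have $N_0,N_1\in B^\theta_\infty$ and $\bS\in L^r$ for all $r<\infty$. The claim follows from \eqref{rho}, \eqref{lam}, Lemma~\ref{l:dyadic} and (A3).

Take $\zeta\ge0$ equal to $1$ near $t_0$, and set $w=-\zeta\xi$. By \eqref{wardrop} and \eqref{key}, there is a scalar function $\Lambda$ such that, near $t_0$,
\[
\cL w_\alpha=\bF_\alpha(t,h_\alpha)+\rho_\alpha-\Lambda,\qquad w_\alpha\ge0,\qquad h_\alpha\ge0,\qquad w_\alpha h_\alpha=0 .
\]
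Let $\cA^+=\{\alpha:h_\alpha(t_0)>0\}$, which is not empty. For $\alpha\in\cA^+$, $w_\alpha$ vanishes near $t_0$, so $\cL w_\alpha$ is smooth there. Solving for $h_\alpha$, we get $h_\alpha=G_\alpha(t,\Lambda)$, where $G_\alpha$ is locally $C^\gamma$ in $t$ and $C_0^{-1}\le\partial_\Lambda G_\alpha\le c_0^{-1}$. If $w_\alpha(t_0)>0$, then $h_\alpha=0$ near $t_0$.

Define $\Psi(t,s)$ by
\[
\sum_{\alpha\in\cA^+}G_\alpha(t,\Psi(t,s))=\lambda(t)-s .
\]
This function is locally $C^\gamma$ in $t$, and it is Lipschitz and decreasing in $s$. If no edge is marginal, then $\Lambda=\Psi(t,0)$, and $h$ is $C^\gamma$ near $t_0$. Otherwise, let $\beta$ be the marginal edge. Then $\Lambda=\Psi(t,h_\beta)$ and
\[
\cL w_\beta=\Phi(t,h_\beta),\qquad\Phi(t,s):=\bF_\beta(t,s)+\rho_\beta(t)-\Psi(t,s),\qquad\partial_s\Phi\ge c_0 .
\]
Consequently, $\min(w_\beta,\cL w_\beta-\Phi(\cdot,0))=0$ near $t_0$. By \cite{CDS}, $w_\beta$ is $C^{1,1/4}$ near $t_0$, and $\cL w_\beta$ is $C^{3/4}$ by (A4). The same is then true of $h_\beta$, of $\Lambda$, of the other components of $h$, and of $p$.
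\end{proof}

\subsection{Optimality of the exponents}

For $\frac12<\gamma\le\frac34$, let
\[
h_\pm(t)=t_\pm^\gamma\,1_{\{|t|<1\}},\qquad k=\cos\pi\gamma+\sin\pi\gamma .
\]
Note that $0<k<1$ if $\gamma<\frac34$, and that $k=0$ if $\gamma=\frac34$.

\begin{lem}\label{l:beta}
There are $a>0$ and functions $r_\pm$, analytic in $(-1,1)$, such that
\[
\frac1{2\sqrt\pi}\int_\R\frac{h_\pm(s)}{|t-s|^{1/2}}\,ds=a\big(t_\mp^{\gamma+1/2}-k\,t_\pm^{\gamma+1/2}\big)+r_\pm(t)\qquad(|t|<1).
\]
\end{lem}

\begin{proof}
By symmetry, we consider $h_+$ only. Let $\mathsf B$ and $\mathsf\Gamma$ be Euler's functions, and write $(1-t)^{-1/2}=\sum_{j\ge0}c_jt^j$. Let $0<|t|<1$, and suppose first that $-1<\gamma<-\frac12$. Writing $\int_0^1=\int_0^\infty-\int_1^\infty$, we find
\[
\int_0^1\frac{s^\gamma\,ds}{|t-s|^{1/2}}=a_-t_-^{\gamma+1/2}+a_+t_+^{\gamma+1/2}-\sum_{j\ge0}\frac{c_jt^j}{j-\gamma-\frac12},
\]
where only the power of $|t|$ corresponding to the sign of $t$ is present, and
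\[
a_-=\mathsf B(\gamma+1,-\gamma-\tfrac12),\qquad a_+=\mathsf B(\gamma+1,\tfrac12)+\mathsf B(\tfrac12,-\gamma-\tfrac12).
\]
Both sides are meromorphic in $\{\operatorname{Re}\gamma>-1\}$, with no poles outside $\frac12+\mathbb Z$. The identity therefore holds for $\frac12<\gamma\le\frac34$, and extends to $t=0$ by continuity. In this range, $a_-=\mathsf\Gamma(\gamma+1)\mathsf\Gamma(-\gamma-\frac12)/\sqrt\pi$ is positive. The reflection formula gives $a_+/a_-=-\cos\pi\gamma-\sin\pi\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}(ii)]
The edges are copies of $[0,1]$ joined at $x=0$, and $K_i(\xi)=\xi$ at the outer ends. We construct the solution for $|t|<1$, and then restrict it to $|t|\le\frac12$. We write $f\simeq g$ if $f-g\in C^\infty([0,1]\times(-1,1))$.

\emph{Step 1: building blocks.} Let $m_\pm$ be the bounded solution of the heat equation with
\[
m_\pm(0,t)=h_\pm(t),\qquad\partial m_\pm(1,t)=0,\qquad m_\pm(\cdot,-1)=0 .
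\]
By the maximum principle, $m_\pm\ge0$ and $m_++m_-\le1$. In $[0,1]\times(-1,1)$, these functions are smooth away from $(0,0)$. They are locally $W^{2,1}_2$, since $t_\pm^\gamma\in H^{3/4}_{\rm loc}$.

Define $u_\pm$ on $\R_+\times\R$ by
\[
\widehat u_\pm=\frac{e^{-\bar zx}-e^{-zx}}{z^2-\bar z^2}\,\widehat h_\pm .
\]
For $x\le1$, both $\widehat u_\pm$ and $\partial\widehat u_\pm$ are bounded by $C|\omega|^{-1/2}(1+|\omega|)^{-1}$, so $u_\pm$ and $\partial u_\pm$ are continuous. We have $u_\pm(0,\cdot)=0$ and $(-\partial_t-\partial^2)u_\pm=\mathcal Ph_\pm$. Hence $u_\pm$ is locally $W^{2,1}_2$, and smooth for $|t|<1$ away from $(0,0)$. Since $\partial\widehat u_\pm(0,\omega)=\widehat h_\pm/\sqrt{2|\omega|}$, the function $\partial u_\pm(0,\cdot)$ is the one computed in Lemma~\ref{l:beta}.

The difference $\mathcal Ph_\pm-m_\pm$ solves the heat equation and vanishes at $x=0$, so $\mathcal Ph_\pm\simeq m_\pm$. Thus $U_\pm=\chi(x)\big(u_\pm-x\,r_\pm(t)\big)$ satisfies
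\begin{equation}\label{U}
(-\partial_t-\partial^2)U_\pm\simeq m_\pm,\qquad U_\pm(0,t)=0,\qquad\partial U_\pm(0,t)=a\big(t_\mp^{\gamma+1/2}-k\,t_\pm^{\gamma+1/2}\big).
\end{equation}

\emph{Step 2: three edges.} Let $\gamma<\frac34$, and set
\[
m_1=m_+,\qquad m_2=m_-,\qquad m_3=1-m_+-m_- .
\]
These functions are nonnegative, solve the heat equation and have sum $1$. Hence the total mass is $1$, the flux conditions hold, $\lambda=1$, and $p$ is as in the statement. Let $v_3$ solve $-\partial_tv_3-\partial^2v_3=km_3$, with homogeneous Neumann conditions at both ends and $v_3(\cdot,1)=0$. Set
\[
v_1=v_3+U_++kU_-,\qquad v_2=v_3+U_-+kU_+ .
\]
Then $v$ is continuous at the center, and \eqref{U} gives
\[
\partial v_1(0,t)=a(1-k^2)\,t_-^{\gamma+1/2},\qquad\partial v_2(0,t)=a(1-k^2)\,t_+^{\gamma+1/2},\qquad\partial v_3(0,t)=0 .
\]
Since $\partial_\alpha v=-\partial v_\alpha(0,\cdot)$, conditions \eqref{wardrop} hold. Furthermore,
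\[
(-\partial_t-\partial^2)v_1\simeq km_3+m_1+km_2\simeq(1-k)m_1,
\]
and similarly for $v_2$. So we have a solution of \eqref{MFG} with $H=0$ and
\[
F|_{\Gamma_1}=(1-k)m+f_1(x,t),\qquad F|_{\Gamma_2}=(1-k)m+f_2(x,t),\qquad F|_{\Gamma_3}=km,
\]
where $f_1$ and $f_2$ are smooth. The data $m(\cdot,-\frac12)$ and $v(\cdot,\frac12)$ are smooth on each edge. Since $0<k<1$, assumption (C) holds, and the solution is unique by Theorem~\ref{t:main}.

\emph{Step 3: two edges.} Let $\gamma=\frac34$, $m_1=m_+$ and $m_2=1-m_+$. Let $v_2$ solve the same Neumann problem as above with source $m_2$, and set $v_1=v_2+2U_+$. Then $(-\partial_t-\partial^2)v_1\simeq m_1$ and $\partial v_1(0,t)=2a\,t_-^{5/4}$. We conclude as in Step 2.
\end{proof}

\begin{rem}
The exponent may be less than $3/4$ even if $\partial_mF$ is the same constant on the three edges. This is the case $k=\frac12$, for which $\gamma=\frac12+\frac1{2\pi}\arcsin\frac34\approx0.635$.
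\end{rem}

\begin{proof}[Proof of Theorem~\ref{t:free}(iii)]
Let $v_2$ solve $-\partial_tv_2-\partial^2v_2=0$ with $\partial v_2(0,t)=t_-$, $\partial v_2(1,t)=0$ and $v_2(\cdot,\frac12)=0$. Set $v_1=v_2+t\,x\chi(x)$, so that $\partial v_1(0,t)=t_+$. Then $v$ solves \eqref{HJ} with a source which is smooth on each edge. We take this source as $\ccV$, together with $v_T=v(\cdot,\frac12)$ and $m_0=\frac12$.

By Theorem~\ref{t:HJ}, every solution of the game has the value function $v$. This forces $p=(1,0)$ for $t<0$ and $p=(0,1)$ for $t>0$. Test functions which coincide on the two edges show that $m_1+m_2$ solves \eqref{FP} on a single edge, with initial datum $1$ and with the same $\lambda$ at $x=0$. By uniqueness in Theorem~\ref{t:FP}, $\lambda=1$.
\end{proof}

\appendix
\section{Some embeddings and linear estimates}\label{s:app}

Facts (A1) and (A2) are classical, see \cite{LSU,LM}. We write $C^{2\theta,\theta}$ for the functions which are H\"older continuous with exponents $2\theta$ in $x$ and $\theta$ in $t$.

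\medskip\noindent(A1) If $u\in W^{2,1}_2$ on a rectangle, then $u\in C_tH^1_x\cap C^{1/2,1/4}$ and $\partial u\in L^6\cap H^{1/2}_tL^2_x$. The lateral traces of $u$ and $\partial u$ belong to $H^{3/4}$ and $H^{1/4}$ respectively. All these maps are bounded.

\medskip\noindent(A2) The solution of the heat equation on an interval with a source in $L^2$ belongs to $W^{2,1}_2$ in each of the following cases: Dirichlet data in $H^{3/4}$ and a compatible Cauchy datum in $H^1$; Neumann data in $H^{1/4}$ and any Cauchy datum in $H^1$. On the half-line, with zero Dirichlet and Cauchy data and a source in $L^6$, it belongs to $W^{2,1}_6$; it is then $C^{3/4}$ in time, with a bounded space derivative. If $0<\theta<\frac12$, the source is locally $C^{2\theta,\theta}$ and the Neumann datum is locally $C^{\theta+1/2}$, then the space derivative of the solution is locally $C^{\theta+1/2}$ in time, up to the boundary.

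\medskip\noindent(A3) Let $(\Delta_j)_{j\ge0}$ be a Littlewood-Paley decomposition in the variable $t$. A function $g$ on $\R$ or on $\R_+\times\R$ belongs to $B^s_r$ if $\sup_j2^{js}\|\Delta_jg\|_{L^r}<\infty$. We have $L^r\subset B^0_r$, and $g\in B^{s+1}_r$ whenever $g,\partial_tg\in B^s_r$. For $0<s<1$, $g\in B^s_r$ if and only if $g\in L^r$ and $\|\delta_\tau g\|_{L^r}\le C|\tau|^s$. For functions of $t$ alone, $B^s_r$ is the Besov space $B^s_{r,\infty}(\R)$, see \cite{Tr}. In that case,
\[
B^s_r\subset B_{\tilde r}^{s-1/r+1/\tilde r}\quad(\tilde r\ge r),\qquad B^s_\infty=C^s\quad(0<s<1),\qquad B^s_r\subset W^{1,r}\quad(s>1).
\]

\medskip\noindent(A4) The operator $\cL$ maps $C^{0,\gamma}(\R)$ to $C^{\gamma-1/2}(\R)$ for $\frac12<\gamma\le1$, and $C^{1,1/4}(\R)$ to $C^{3/4}(\R)$, see \cite[Section 2]{Sil}. For bounded functions these statements localize, since the kernel of $\cL$ is smooth away from $0$.

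\medskip
We call \emph{operator of order $a$} any finite sum of operators of the form
\[
\widehat{\mathcal Sg}(\omega)=n(\omega)\int_0^\infty e^{-z(\pm\omega)x}\,\widehat g(x,\omega)\,dx,
\]
where $n$ is positively homogeneous of degree $a$ on $\R\setminus\{0\}$.

\begin{lem}\label{l:dyadic}
If $\mathcal S$ has order $a$ and $g\in L^2(\R_+\times\R)$, then for $j\ge1$ and $2\le r\le\infty$,
\[
\|\Delta_j\mathcal Sg\|_{L^r(\R)}\le C\,2^{j(a-\frac12+\frac1{2r})}\|\Delta_jg\|_{L^r(\R_+\times\R)} .
\]
\end{lem}

\begin{proof}
Let $\psi\in C_c^\infty(\R\setminus\{0\})$ be such that $\psi(2^{-j}\omega)=1$ on the support of the symbol of $\Delta_j$. After the substitution $\omega=2^j\omega'$, the function $\psi(2^{-j}\omega)n(\omega)e^{-z(\pm\omega)x}$ has a fixed compact support, and its $C^2$ norm is at most $C2^{ja}\exp(-c2^{j/2}x)$, with $c>0$. The $L^1$ norm of its inverse Fourier transform obeys the same bound. By Young's inequality,
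\[
\|\Delta_j\mathcal Sg\|_{L^r}\le C2^{ja}\int_0^\infty\exp(-c2^{j/2}x)\,\|\Delta_jg(x,\cdot)\|_{L^r}\,dx .
\]
H\"older's inequality in $x$ ends the proof.
\end{proof}

We apply this lemma to $\rho$ and $\zeta\lambda$. Both belong to $L^2(\R)$, so their blocks $\Delta_0$ belong to every $L^r$ with $r\ge2$ and need no separate estimate.

\end{document}
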